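# MatFuse: Optimal Eigenvector Estimation by Matrix-Weighted Fusion of Two Full-Rank Signal-Plus-Gaussian-Noise Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two symmetric $N\times N$ signal matrices share all their eigenvectors, and each is observed in independent Gaussian (GOE) noise of operator norm about $2\sigma$. The $N$ pairs of eigenvalues are drawn independently from a continuous density $\rho$ on the plane. We determine how well an individual eigenvector can be estimated when these pairs and $\sigma$ are known. The critical noise level is $\sigma^2\asymp1/\log N$. If the eigenvalue pair is $\theta$ and $\pi\rho(\theta)\sigma^2\log N\to t$, the best squared overlap converges to $(1-3t/2)_+^{2/3}$. No estimator does better. A polynomial-time algorithm (MatFuse) comes within any fixed $\varepsilon$ of this value by combining the observations linearly, with constant-size matrices as weights. Real scalar weights chosen from the eigenvalues give overlap zero.**

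## I. Introduction

When several modalities observe the same latent factors, fusing them can reveal factors that no single modality shows. Nayar and Nadakuditi [1] modeled this by signal-plus-noise matrices with common eigenvectors and modality-dependent eigenvalues. Using the outlier theory of [2], they found the scalar weights that give the most accurate estimate of each eigenvector. Later work treats optimal weighting of rectangular matrices [3] and sharp thresholds for correlated spikes [4]. These results concern signals of fixed rank.

We remove the rank restriction and consider

$$Y_i=\sum_{l=1}^N\theta_{l,i}\,u_lu_l^T+\sigma X_i,\qquad i=1,\dots,q. \tag{1}$$

We call $\theta_l\in\mathbb R^q$ the *signature* of the eigenvector $u_l$. For $q=2$, estimating the $u_l$ is the classical problem of simultaneously diagonalizing a noisy pair. If the signatures fill a region of the plane, neighboring ones are about $N^{-1/2}$ apart, and a typical eigenvector is not an outlier of any weighted sum.

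Existing analyses of joint diagonalization give first-order perturbation formulas [5] or guarantees for nearly commuting matrices [6], [7]. Full-rank denoising theory [9] estimates a whole matrix, not its individual eigenvectors. Wahl [8] proved lower bounds for eigenspaces with general spectra, up to constants, and asked for bounds that locate the phase transition. To our knowledge, neither the threshold nor the optimal accuracy was known for (1) with two matrices and a continuous spread of signatures.

Our main contribution is to determine both. Let $q=2$, let the noise be Gaussian, and let the signatures be known independent samples from a continuous density $\rho$. If $\pi\rho(\theta_1)\sigma^2\log N\to t$, the best achievable value of $\langle\hat u,u_1\rangle^2$ converges to

$$\Big(1-\frac{3t}{2}\Big)_+^{2/3}. \tag{2}$$

Thus an eigenvector can be partly recovered from noise whose norm exceeds its eigenvalue gap by a factor of order $\sqrt{N/\log N}$. The overlap vanishes at the threshold with exponent $2/3$, whereas the exponent for a rank-one signal in Gaussian noise is $1$. Linear fusion approaches (2), provided that the weights are matrices.

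Heuristically, (2) arises by discarding the other eigenvectors, starting with those whose signatures are farthest from $\theta_1$. Each one adds noise to the remaining problem: one unit along the direction of its signature and two units across it. The relative noise variance therefore obeys $v'=\frac32v^2$, while the overlap decays at rate $v$. This resembles the renormalization of two-dimensional spin systems [15]. Our proofs do not rely on this picture.

Several tools come from elsewhere. Matrix coefficients appear in the linearization method [12] and in the spectral localizer [10], [11]. We follow a resolvent along a Brownian flow as in [13]. The converse combines the rotational score used in [8] with an orthogonal expansion in the noise, in the spirit of [14], but it applies to estimators of any degree.

Section II proves that no estimator exceeds (2). Section III constructs MatFuse and shows that it approaches (2). Section IV compares it with scalar weights, and Section V lists open questions.

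## II. Model and a limit on every fusion rule

In (1), $U=[u_1,\dots,u_N]$ is orthogonal and $0<\sigma\le1$. The $X_i$ are independent GOE matrices, with variance $1/N$ off the diagonal and $2/N$ on it. The signatures and $\sigma$ may depend on $N$. Estimators may use them but not $U$. The target is $u_1$, and for $l\ne1$ we set

$$a_l=\theta_l-\theta_1,\qquad p_l=\frac{\sigma^2}{N|a_l|^2}.$$

We also put $a_1=0$. When $q=2$, write $a_l=N^{-y_l/2}\omega_l$, with $\omega_l$ on the unit circle $\mathbb T$. We use the following condition, for some $t>0$:

$$\sum_{l\ne1}p_l\,\delta_{(y_l,\omega_l)}\longrightarrow t\cdot\mathrm{Unif}([0,1]\times\mathbb T). \tag{H}$$

This is weak convergence of finite measures on $\mathbb R\times\mathbb T$. It implies $\sum p_l\to t$ and $\max p_l\to0$.

**Lemma 1.** *Fix $\theta_1\in\mathbb R^2$. Let $\theta_2,\dots,\theta_N$ be independent, with a density $\rho$ that is continuous and positive at $\theta_1$. If $\pi\rho(\theta_1)\sigma^2\log N\to t\in(0,\infty)$, then (H) holds in probability.*

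*Proof.* We have $\mathbb P(|a_l|\le r)\le Cr^2$ for all $r$. Indices with $y_l<0$ contribute at most $\sigma^2$. There are $O_P(1)$ indices with $y_l>1$, and $\max_{l\ne1}|a_l|^{-1}=O_P(\sqrt N)$, so these contribute $O_P(\sigma^2)$.

For an interval $I\subset[0,1]$ and an arc of angle $\vartheta$, polar coordinates give the mean mass

$$\sigma^2\rho(\theta_1)\,\vartheta\,|I|\log\sqrt N+o(1)=t|I|\vartheta/2\pi+o(1).$$

The variance is at most $\sigma^4N^{-1}\mathbb E[|a_2|^{-4};|a_2|\ge N^{-1/2}]=O(\sigma^4)$. □

By conditioning and passing to subsequences, results for deterministic signatures satisfying (H) carry over to these random signatures.

The next theorem allows the estimator a long list of guesses, of which only the best is scored.

**Theorem 1.** *Let $q=2$, assume (H), and let $U$ be Haar distributed. Let $\phi_1,\dots,\phi_L$ be any unit-vector estimators, with $\log L\le N^{o(1)}$. Then*

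$$\limsup_{N\to\infty}\ \mathbb E\max_j\langle\phi_j,u_1\rangle^2\le(1-3t/2)_+^{2/3}.$$

*Proof.* Steps 1–3 hold for every $q$ and do not use (H).

*Step 1: smoothing the list.* Put $b=(1+\log L)\log N$. Define probabilities $\pi_j(u)\propto\exp(b\langle\phi_j,u\rangle^2)$ and the vector

$$h(u)=\sum_j\pi_j(u)\langle\phi_j,u\rangle\phi_j .$$

For unit $u$,

$$|h|^2\le\langle h,u\rangle\le1,\qquad \langle h,u\rangle\ge\max_j\langle\phi_j,u\rangle^2-\frac{\log L}{b},\qquad\|\nabla h\|_F\le1+2b.$$

The first bound follows from Jensen's inequality. The second holds because $\pi$ has entropy at most $\log L$. For the third, $\nabla h$ is $\sum\pi_j\phi_j\phi_j^T$ plus $2b$ times the covariance of $\langle\phi_j,u\rangle\phi_j$ under $\pi$. It is therefore positive semidefinite with trace at most $1+2b$.

Write $h=h(u_1)$ and $\Omega=\mathbb E\langle h,u_1\rangle$. It suffices to bound $\Omega$.

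*Step 2: path coefficients.* Multiply the data and signatures by $\sqrt N/\sigma$, so that $|a_l|=p_l^{-1/2}$. Let $Z_i=U^TY_iU-\mathrm{diag}(\theta_{l,i})_l$. The vectors $Z_{lm}=((Z_i)_{lm})_{i\le q}$, $l<m$, are independent standard Gaussians.

A *path* is a sequence $P=(l_0,\dots,l_n)$ of distinct indices. It is *rooted* if $l_0=1$. For a rooted path, define the tensor

$$f(P)=\mathbb E\big[\langle h,u_{l_n}\rangle\,Z_{l_0l_1}\otimes\cdots\otimes Z_{l_{n-1}l_n}\big].$$

In particular $f((1))=\Omega$. For a path avoiding $1$, use the same formula with $(\nabla h)u_{l_0}$ in place of $h$.

Distinct paths with the same starting point have distinct edge sets. The associated random vectors $u_{l_n}\prod_k(Z_{i_k})_{l_{k-1}l_k}$ are therefore orthonormal in $L^2$. Bessel's inequality gives

$$\sum_{P\text{ rooted}}|f(P)|^2\le\Omega,\qquad\sum_{P\not\ni1}|f(P)|^2\le(1+2b)^2. \tag{3}$$

*Step 3: an identity satisfied by every estimator.* Hold the data fixed, and let $\partial$ be the derivative along $U\mapsto U\exp(s(e_le_m^T-e_me_l^T))$ at $s=0$. For $k\notin\{l,m\}$,

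$$\partial u_m=u_l,\quad\partial u_l=-u_m,\quad\partial Z_{mk}=Z_{lk},\quad\partial Z_{lk}=-Z_{mk}.$$

Vectors and entries involving neither $l$ nor $m$ do not move.

The posterior density of $U$ with respect to Haar measure is proportional to $\exp(-\frac14\sum_i\operatorname{Tr}Z_i^2)$. Its logarithmic derivative is $-(a_l-a_m)\cdot Z_{ml}$. Integration by parts gives

$$\mathbb E[(a_l-a_m)\cdot Z_{ml}\;g]=\mathbb E[\partial g].$$

Let $l\neq1$ and $m$ be adjacent in a rooted path $P$. Take $g$ to be the product defining $f(P)$, with the factor $Z_{ml}$ omitted. Write $\iota_a$ for contraction of that slot with $a$. We obtain

$$\iota_{a_l-a_m}f(P)=f(P\setminus m)-f(P\setminus l), \tag{4}$$

where $P\setminus l$ is the sequence with $l$ deleted.

*Step 4: inserting a distant vertex.* Fix $K$ and put $\tau=t/(K+1)$. Choose disjoint closed intervals $I_1>\dots>I_K$ in $(0,1)$, each of length $1/(K+1)$. Let $S_j=\{l:y_l\in I_j\}$ and $S_{<j}=\bigcup_{i<j}S_i$. By (H),

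$$\sum_{l\in S_j}p_l\,\omega_l\omega_l^T\to\frac\tau2I. \tag{5}$$

Since $p_l=\sigma^2N^{y_l-1}$, there is $\delta>0$ such that

$$p_l\le N^{-\delta},\qquad p_l\le N^{-\delta}p_m\qquad(l\in S_j,\ m\in S_{<j}). \tag{6}$$

Let $A_{n,j}$ be the sum of $|f(P)|^2$ over rooted paths with $n$ edges whose other vertices lie in $S_1\cup\dots\cup S_j$. We claim that, for fixed $n\ge1$,

$$A_{n,j}\ge A_{n,j-1}+\tau\big(1+\tfrac32(n-1)\big)A_{n-1,j-1}-o(1). \tag{7}$$

Take a path $Q$ counted in $A_{n-1,j-1}$. Insert $l\in S_j$ at its end or inside one of its $n-1$ edges. The resulting paths $P$ are all distinct, and none is counted in $A_{n,j-1}$. For each neighbor $m$ of $l$ in $P$, identity (4) reads

$$\iota_{\omega_l}f(P)=-\sqrt{p_l}\,f(Q)+\sqrt{p_l}\,\big[f(P\setminus m)+\iota_{a_m}f(P)\big]. \tag{8}$$

The last term is negligible in $\ell^2$ over all these choices. Indeed, $P$ is determined by $P\setminus m$, the vertex $m$, and its position. By (3) and (6),

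$$\sum p_l|f(P\setminus m)|^2\le C_n\max_{l\in S_j}p_l\,\big(|S_{<j}|+(1+2b)^2\big)\le C_nN^{-\delta}\Big(\sum_{m\neq1}p_m+(1+2b)^2\Big)\to0.$$

Also $p_l|a_m|^2\le N^{-\delta}$, so $\sum p_l|\iota_{a_m}f(P)|^2\to0$.

For insertion at the end, use $|f(P)|\ge|\iota_{\omega_l}f(P)|$. By (5) and (8), these paths contribute at least $\tau A_{n-1,j-1}-o(1)$.

For insertion inside an edge, let $\Pi'$ and $\Pi''$ project the two slots adjacent to $l$ onto $\omega_l$. These projections commute, so

$$|f(P)|^2\ge|\Pi'f(P)|^2+|(1-\Pi')\Pi''f(P)|^2 .$$

Apply (8) in each slot. Up to the negligible errors, the right side is

$$p_l|f(Q)|^2+p_l\,|(I-\omega_l\omega_l^T)f(Q)|^2,$$

where the last projection acts on the slot of the subdivided edge. By (5), summing over $l$ gives $(\frac32\tau+o(1))|f(Q)|^2$. This proves (7).

*Step 5: summation.* Since $A_{0,j}=\Omega^2$, induction in (7) and the bound (3) give

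$$\Omega\ge\Omega^2\sum_{n=0}^K\binom Kn\tau^n\prod_{i=0}^{n-1}\Big(1+\frac{3i}2\Big)-o(1).$$

Hence $\limsup\Omega$ is at most the reciprocal of this sum. By Fatou's lemma, the lower limit of the sum as $K\to\infty$ is at least

$$\sum_{n\ge0}\frac{t^n}{n!}\prod_{i=0}^{n-1}\Big(1+\frac{3i}2\Big).$$

This series equals $(1-3t/2)^{-2/3}$ for $t<2/3$ and diverges otherwise. □

## III. MatFuse: Linear fusion with matrix weights

We now fuse the data as

$$\mathbf Y=W_0\otimes I_N+\sum_{i=1}^qW_i\otimes Y_i, \tag{9}$$

where the weights are real symmetric $d\times d$ matrices. The size $d$ and the weights $W_1,\dots,W_q$ do not depend on $N$. We first analyze general weights and then choose them.

### General weights

Write $W(a)=\sum_{i\ge1}a_iW_i$ for $a\in\mathbb R^q$, and $\mathcal S[B]=\sum_{i\ge1}W_iBW_i$. Let $\Lambda=\Lambda_N$ be symmetric, with a fixed kernel $\mathcal N\neq\{0\}$. Assuming the inverses exist, set

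$$g_l=\frac\sigma{\sqrt N}\big(\Lambda+W(a_l)\big)^{-1},\qquad W_0=\Lambda-W(\theta_1)+\frac\sigma{\sqrt N}\,\mathcal S\Big[\sum_{l\ne1}g_l\Big]. \tag{10}$$

The last term of $W_0$ cancels the average effect of the noise.

**Theorem 2.** *Suppose that:*

1. *$\max_l\|g_l\|\to0$;*
2. *the maps $\mathcal K_N[B]=\sum_{l\ne1}g_lBg_l$ converge to a map $\mathcal K$, and $\mathcal S\mathcal K$ has spectral radius less than $1$;*
3. *the nonzero eigenvalues of $\sqrt N\Lambda/\sigma$ tend to infinity in modulus.*

*Then there are random linear maps $\Psi:\mathbb R^d\to\mathbb R^d\otimes\mathbb R^N$ such that, for every $d\times d$ matrix $B$,*

$$(I\otimes u_1^T)\Psi=I,\qquad\Psi^T(B\otimes I)\Psi\xrightarrow{P}(1-\mathcal S\mathcal K)^{-1}[B]. \tag{11}$$

*The spectral projector of $\mathbf Y$ for its $\dim\mathcal N$ eigenvalues nearest zero differs in norm by $o_P(1)$ from the projector onto $\Psi\mathcal N$. This remains true if $W_0$ is changed by $O(\sigma/\sqrt N)$.*

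*Proof.* By orthogonal invariance, take $U=I$. Multiply $\mathbf Y$ and $\Lambda$ by $\sqrt N/\sigma$. Regard matrices as arrays of $d\times d$ blocks, write $\mathcal TA=\sum_lA_{ll}$, and let $\|\cdot\|_r$ denote the Schatten norms.

*Step 1: the minor.* Deleting block row and column $1$ from $\mathbf Y$ gives a matrix distributed as $H_1$, where

$$H_s=\bigoplus_{l\ne1}g_l^{-1}+s\,\mathcal S\Big[\sum_{l\neq1}g_l\Big]\otimes I+\mathbf B_s,\qquad\mathbf B_s=\sum_{i\geq1}W_i\otimes B_i(s).$$

The $B_i$ are independent symmetric Brownian matrices with off-diagonal variance $s$. Their covariance gives

$$d\mathbf B\,A\,d\mathbf B=\big(\mathcal S[\mathcal TA]\otimes I+\mathcal R[A]\big)ds,\qquad\mathcal R[A]_{lm}=\mathcal S[A_{ml}].$$

Since $d$ is fixed, $\|\mathcal R[A]\|_r\le C\|A\|_r$ and $\|\mathcal TA\|\le C\|A\|_1$.

Put $G=H_s^{-1}$, $\Delta=\mathcal TG-\sum g_l$ and $\mathcal Q_s[B]=\mathcal T[G(B\otimes I)G]$. Itô's formula yields

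$$dG=-G\,d\mathbf B\,G+GVG\,ds,\qquad V=\mathcal S[\Delta]\otimes I+\mathcal R[G].$$

We compare $\mathcal Q_s$ with $\bar{\mathcal Q}_s=(1-s\mathcal K_N\mathcal S)^{-1}\mathcal K_N$. This solves $\bar{\mathcal Q}'=\bar{\mathcal Q}\mathcal S\bar{\mathcal Q}$ with $\bar{\mathcal Q}_0=\mathcal Q_0$. By condition 2, it is uniformly bounded on $[0,1]$ for large $N$. By conditions 1 and 2, $\mu:=\|G_0\|_4\to0$.

Stop at the first time that $s=1$, or $\|G\|_4=\sqrt\mu$, or $\|\Delta\|=1$, or $\|\mathcal Q_s-\bar{\mathcal Q}_s\|=1$. Until then $H_s$ is invertible, $\|V\|\le C$, and $\|G\|_2^2=\operatorname{Tr}\mathcal Q_s[I]\le C$.

The drift of $\operatorname{Tr}G^4$ is

$$4\operatorname{Tr}(G^5V)\,ds+4\operatorname{Tr}(G^4d\mathbf B\,G^2d\mathbf B)+2\operatorname{Tr}(G^3d\mathbf B\,G^3d\mathbf B).$$

It is at most $C\operatorname{Tr}G^4\,ds$, because $\|G\|_3^6\le\|G\|_2^2\|G\|_4^4$. The stopped value of $\operatorname{Tr}G^4$ therefore has mean at most $C\mu^4$. So the barrier for $\|G\|_4$ is reached with probability $O(\mu^2)$.

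Up to the stopping time, Itô's formula also gives

$$d\Delta=\mathcal Q_s\mathcal S[\Delta]\,ds+O(\sqrt\mu)\,ds+dM,\qquad d\mathcal Q_s=\mathcal Q_s\mathcal S\mathcal Q_s\,ds+O(\sqrt\mu)\,ds+dM'.$$

Each error drift contains at least three factors of $G$ and is bounded by $C\|G\|\|G\|_2^2$. The martingales $M,M'$ have quadratic variation rates at most $C\|G\|_4^4\le C\mu^2$. By Doob's and Gronwall's inequalities, $\Delta$ and $\mathcal Q_s-\bar{\mathcal Q}_s$ are uniformly $o_P(1)$.

Thus the process reaches $s=1$ with probability tending to one, and there

$$\|G\|_4\le\sqrt\mu,\quad\|G\|_2\le C,\quad\Delta=o_P(1),\quad\mathcal Q_1=(1-\mathcal K\mathcal S)^{-1}\mathcal K+o_P(1). \tag{12}$$

*Step 2: restoring index 1.* The deleted off-diagonal block column is $\mathbf x=\sum_{i\ge1}W_i\otimes x_i$, where the $x_i$ are independent standard Gaussian vectors, independent of $H_1$. Conditionally on $H_1$, for any matrix $A$ determined by it,

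$$\mathbf x^TA\mathbf x=\mathcal S[\mathcal TA]+O_P(\|A\|_2).$$

Define $\Psi\chi=(\chi,-G\mathbf x\chi)$. Taking $A=G(B\otimes I)G$ and using (12) proves (11). Taking $A=G$ shows that the Schur complement at index $1$ satisfies

$$\Sigma:=\mathbf Y_{11}-\mathbf x^TG\mathbf x=\Lambda+O_P(1).$$

Since $\mathbf Y\Psi\chi=(\Sigma\chi,0)$, we have $|\mathbf Yv|=O_P(1)$ uniformly over unit vectors $v\in\Psi\mathcal N$.

Conversely, let $\lambda\to\infty$ slowly, and let $v$ be a unit vector with $|\mathbf Yv|\le\lambda$. Write $v=\Psi\chi+(0,w)$, so that $|\chi|\le1$ and

$$\mathbf Yv=(\Sigma\chi+\mathbf x^Tw,\;H_1w).$$

Then $|w|\le\lambda\|G\|$ and $|\mathbf x^Tw|\le\lambda\|G\mathbf x\|=O_P(\lambda)$. Hence $|\Lambda\chi|=O_P(\lambda)$. By condition 3 and (12), $v$ is within $o_P(1)$ of $\Psi\mathcal N$.

So the unit vectors of $\Psi\mathcal N$ are within $o_P(1)$ of the spectral subspace for $[-\lambda,\lambda]$, and conversely. The two spaces therefore have equal dimensions with probability tending to one, and asymptotically equal projectors. The permitted change of $W_0$ changes $|\mathbf Yv|$ by only $O(1)$, which affects neither argument. □

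### Choice of the weights

Let $q=2$ and identify $\mathbb R^2$ with $\mathbb C$. The building block is

$$J(a)=\begin{pmatrix}a&0&0\\0&\bar a&a\\0&0&\bar a\end{pmatrix},\qquad\alpha=(\tfrac34,\tfrac14,0),\qquad\beta=(1,0,1)^T.$$

The matrix $J(a)$ is invertible for $a\ne0$, and $\alpha J(a)\beta=a$.

Fix a depth $K$. Start from $\mathcal X_K=\mathbb C$ and $\Gamma_K(a)=a$. For $j=K-1,\dots,0$, write $\Gamma_{j+1}(a)=aP+\bar aQ$ and define

$$\mathcal X_j=(\mathbb C^3\oplus\mathbb C^3)\otimes\mathcal X_{j+1},\qquad\Gamma_j(a)=\big(J(a)\oplus\overline{J(a)}\big)\otimes I,$$

$$E_j=\begin{pmatrix}\beta\otimes I\\\beta\otimes I\end{pmatrix},\qquad F_j=(\alpha\otimes P,\ \alpha\otimes Q),\qquad C_j=\tfrac12(e_1^T\otimes I,\ e_1^T\otimes I).$$

For every complex $3\times3$ matrix $B$,

$$F_j\big((B\oplus\bar B)\otimes I\big)E_j=\Gamma_{j+1}(\alpha B\beta),\qquad C_j\big((B\oplus\bar B)\otimes I\big)E_j=\operatorname{Re}(e_1^TB\beta)\,I. \tag{13}$$

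Put $\mathbf E_j=E_0\cdots E_{j-1}$ and $\mathbf F_j=F_{j-1}\cdots F_0$. By (13), $\mathbf F_j\Gamma_0(a)\mathbf E_j=\Gamma_j(a)$. In particular, $\mathbf E_j$ and $\mathbf F_j^*$ are injective. Let $\Pi_j^E$ and $\Pi_j^F$ be the orthogonal projectors onto their ranges, which decrease with $j$.

Regard $\mathcal X_0\oplus\mathcal X_0$ as $\mathbb R^d$, with $d=4\cdot6^K$. With $\eta_j=N^{-j/(2K)}\log N$, set

$$W(a)=\begin{pmatrix}0&\Gamma_0(a)^*\\\Gamma_0(a)&0\end{pmatrix},\qquad\Lambda=\sum_{j=1}^K\eta_j\begin{pmatrix}I-\Pi_j^E&0\\0&\Pi_j^F-I\end{pmatrix}. \tag{14}$$

The kernel of $\Lambda$ is $\mathcal N=\operatorname{ran}\mathbf E_K\oplus\operatorname{ran}\mathbf F_K^*$, of real dimension four. Finally, define $c\in\mathbb R^d$ by $c^T(x,x')=\operatorname{Re}(C_{K-1}\cdots C_0x)$.

**Algorithm 1: MatFuse for estimating $u_1$**

**Require:** $Y_1,Y_2$, the signatures, $\sigma$, and a depth $K$.

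1. Form $W_1=W(1)$, $W_2=W(\mathrm i)$ and $\Lambda$ by (14), and $W_0$ by (10).
2. Compute the spectral projector $\Pi$ of the fused matrix (9) for its four eigenvalues nearest zero.
3. **Return** a unit top eigenvector $\hat u$ of $(c^T\otimes I)\Pi(c\otimes I)$.

For fixed $K$, the main cost is two symmetric eigendecompositions of size $O(N)$.

**Theorem 3.** *Let $q=2$ and assume (H) with $t<2/3$. Put $\tau=t/K$, $v_0=1$ and*

$$v_{j+1}=v_j\Big[1+\sum_{r\ge1}\frac{r+5}8(2\tau v_j)^r\Big]. \tag{15}$$

*For all sufficiently large fixed $K$, we have $2\tau v_j<1$ for $j<K$. For every $U$, the output of Algorithm 1 then satisfies*

$$\langle\hat u,u_1\rangle^2\xrightarrow{P}\prod_{j=0}^{K-1}\frac{1-2\tau v_j}{1-\tau v_j}=\Big(1-\frac{3t}2\Big)^{2/3}+O(1/K). \tag{16}$$

*The required $K$ and the error term are uniform for $t$ bounded away from $2/3$.*

*Proof.* For bounded $v_j$, (15) reads $v_{j+1}=v_j+\frac32\tau v_j^2+O(\tau^2)$. The solution $(1-3s/2)^{-1}$ of $v'=\frac32v^2$ is bounded on $[0,t]$. The usual error bound for Euler's method gives $v_j=(1-3j\tau/2)^{-1}+O(1/K)$. Hence $2\tau v_j<1$ for large $K$, and the logarithm of the product is

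$$-\tau\sum_jv_j+O(1/K)=\tfrac23\log(1-3t/2)+O(1/K).$$

It remains to prove the convergence in (16), for which we apply Theorem 2. Condition 3 holds because $\eta_K\sqrt N/\sigma\ge\log N$.

*Step 1: the matrices $g_l$.* A matrix $\begin{pmatrix}M'&B^*\\B&-M''\end{pmatrix}$ with $M',M''\succeq0$ and $B$ invertible is itself invertible. Indeed, a null vector $(x,x')$ satisfies $x^*M'x+x'^*M''x'=0$, and therefore $Bx=B^*x'=0$. In particular, the $g_l$ exist.

Consider any sequence $a=a_N\ne0$. Along a subsequence, $a/|a|\to\omega$ and each $\eta_i/|a|$ converges in $[0,\infty]$. Let $j$ be the number of infinite limits.

The first $j$ terms of $\Lambda/|a|$ vanish on $\operatorname{ran}\mathbf E_j\oplus\operatorname{ran}\mathbf F_j^*$. On the orthogonal complement, the smallest singular value of their sum diverges. The rest of $(\Lambda+W(a))/|a|$ converges. The compression of its limit to $\operatorname{ran}\mathbf E_j\oplus\operatorname{ran}\mathbf F_j^*$ has the invertible form above, because $\Gamma_j(\omega)$ is invertible.

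By the Schur complement formula, $|a|(\Lambda+W(a))^{-1}$ converges to the inverse of this compression, extended by zero. Since the sequence was arbitrary, $\|g_l\|\le C\sqrt{p_l}$. This is condition 1.

If $|a|=N^{-y/2}$ with $y$ in a compact subset of $(j/K,(j+1)/K)$, the finite limits of $\eta_i/|a|$ are all zero. The limiting inverse is then

$$\hat g_j(\omega)=\begin{pmatrix}0&R_j(\omega)\\R_j(\omega)^*&0\end{pmatrix},\qquad R_j(\omega)=\mathbf E_j\Gamma_j(\omega)^{-1}\mathbf F_j .$$

By (H) and the bound on $g_l$, we get $\mathcal K_N\to\mathcal K$, where

$$\mathcal K[B]=\tau\sum_{j=0}^{K-1}\mathbb E\,\hat g_j(\omega)B\hat g_j(\omega),\qquad\omega\sim\mathrm{Unif}(\mathbb T).$$

*Step 2: summing over one level at a time.* Take independent uniform $\omega_k\in\mathbb T$ and standard Gaussian $z_k\in\mathbb R^2$. Let $\chi=(\mathbf E_Kx,\chi')\in\mathcal N$, so that $c^T\chi=\operatorname{Re}x$. The products $\hat g_jW(z)$ are block diagonal, and therefore

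$$\chi^T(\mathcal S\mathcal K)^n[cc^T]\chi=\tau^n\!\!\sum_{j_1,\dots,j_n<K}\!\!\mathbb E\Big(\operatorname{Re}\,C_{K-1}\cdots C_0\,R_{j_n}(\omega_n)\Gamma_0(z_n)\cdots R_{j_1}(\omega_1)\Gamma_0(z_1)\,\mathbf E_Kx\Big)^2. \tag{17}$$

We sum (17) over $n\ge0$ by eliminating the letters $0,1,\dots,K-1$ in turn from the words $j_1\dots j_n$. All terms are nonnegative, so regrouping is allowed.

Suppose the letters below $j$ have been eliminated. We then have a sum of the same form on $\mathcal X_j$, in which the $z_k$ have covariance $v_jI$. The letter $j$ now stands for $\Gamma_j(\omega)^{-1}$. Each higher letter stands for a matrix of the form $E_j(\cdots)F_j$.

Split each word at its higher letters. A run of $r\ge0$ letters $j$ that precedes a higher letter lies between a factor $F_j$ and a factor $E_j$. By (13), it becomes $\Gamma_{j+1}(\zeta_r)$, where

$$\begin{aligned}\zeta_r&=\alpha J(z_{r+1})J(\omega_r)^{-1}\cdots J(\omega_1)^{-1}J(z_1)\beta\\&=\frac34\,\frac{\prod z_k}{\prod\omega_k}+\frac14\,\frac{\prod\bar z_k}{\prod\bar\omega_k}\Big(\sum_{k=1}^{r+1}\frac{z_k}{\bar z_k}-\sum_{k=1}^r\frac{\omega_k}{\bar\omega_k}\Big).\end{aligned}$$

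Rotating all the variables by a common phase rotates $\zeta_r$ by that phase. Its second-moment matrix in $\mathbb R^2$ is therefore scalar. We have $\zeta_0=z_1$. For $r\ge1$, the $2r+2$ terms above are orthogonal, as one sees by averaging over the individual phases. Hence

$$\mathbb E|\zeta_r|^2=\frac{9+(2r+1)}{16}(2v_j)^{r+1}=\frac{r+5}8(2v_j)^{r+1}.$$

The summand is quadratic in $\zeta_r$, and different runs use independent variables. Summing over $r$ with weight $\tau^r$ thus replaces the run by a single Gaussian variable of covariance $v_{j+1}I$, with $v_{j+1}$ given by (15).

The final run of the word lies between $C_j$ and $E_j$. By (13), it is the scalar $\operatorname{Re}\prod_{k\le r}(z_k/\omega_k)$. Summing its mean square gives the factor

$$1+\frac12\sum_{r\ge1}(2\tau v_j)^r=\frac{1-\tau v_j}{1-2\tau v_j}.$$

This eliminates the letter $j$. After $K$ steps only the empty word remains, so

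$$\sum_{n\ge0}\chi^T(\mathcal S\mathcal K)^n[cc^T]\chi=\Phi\,(c^T\chi)^2,\qquad\Phi=\prod_{j<K}\frac{1-\tau v_j}{1-2\tau v_j}. \tag{18}$$

*Step 3: the spectral radius.* The same elimination shows that

$$\sum_{n\ge1}\tau^n\sum_{j_1,\dots,j_n}\mathbb E\|R_{j_n}(\omega_n)\Gamma_0(z_n)\cdots\Gamma_0(z_2)R_{j_1}(\omega_1)\|_F^2<\infty. \tag{19}$$

Indeed, at level $j$ a run of length $r$ has mean square norm at most $C(r+1)^2(2v_j)^r$, by the triangular form of $J$. This is summable against $\tau^r$, which handles words containing only the letter $j$. In every other word, bound the two outer runs by submultiplicativity and sum the inner runs as in Step 2. The sum at level $j$ is then at most a constant times one plus the sum at level $j+1$. The sum at level $K$ is empty, and (19) follows.

The two diagonal blocks of a product of matrices $\hat g_jW(z)$ are, up to one end factor, products as in (19) and adjoints of such products. Thus $(\mathcal S\mathcal K)^n[I]\to0$. A completely positive map has operator norm equal to the norm of its value at $I$. So $(\mathcal S\mathcal K)^n\to0$, which proves condition 2.

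*Step 4: the output.* Fix $\chi_*\in\mathcal N$ with $c^T\chi_*=1$, and let $\psi=(c^T\otimes I)\Psi\chi_*$. By (11) and (18),

$$\langle\psi,u_1\rangle=1,\qquad|\psi|^2\xrightarrow{P}\Phi .$$

The same equations show that $(c^T\otimes I)\Psi$ is $o_P(1)$ on $\mathcal N\cap c^\perp$. Also $\Psi^T\Psi\succeq I$, and $\Psi^T\Psi$ converges in probability. Theorem 2 therefore gives

$$(c^T\otimes I)\Pi(c\otimes I)=\gamma\,\psi\psi^T+o_P(1)$$

for a constant $\gamma>0$. The top eigenvector of this matrix has squared overlap $1/\Phi+o_P(1)$ with $u_1$. □

**Corollary 1.** *Let $q=2$, let $U$ be Haar distributed, and let the signatures and $\sigma$ be known. Under (H), or under the assumptions of Lemma 1,*

$$\sup_{\hat u}\ \mathbb E\langle\hat u,u_1\rangle^2\longrightarrow(1-3t/2)_+^{2/3},$$

*where the supremum is over unit-vector estimators. The minimax overlap over deterministic $U$ has the same limit.*

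*If all signatures are independent with a continuous density $\rho$, and $\sigma^2\log N\to\kappa\in(0,\infty)$, then*

$$\sup_{\hat u_1,\dots,\hat u_N}\frac1N\sum_l\mathbb E\langle\hat u_l,u_l\rangle^2\longrightarrow\int\Big(1-\frac{3\pi\kappa}2\rho(\theta)\Big)_+^{2/3}\rho(\theta)\,d\theta .$$

*This limit is $1$ if $\sigma^2\log N\to0$, and $0$ if $\sigma^2\log N\to\infty$.*

*Proof.* Combine Theorems 1 and 3 and let $K\to\infty$. The accuracy of Algorithm 1 does not depend on $U$, which gives the minimax statement. The integral follows by exchangeability, conditioning on $\theta_1$, and dominated convergence. The last sentence follows by monotonicity in $\sigma$, since an estimator can add independent noise. □

Only $W_0$ uses the signatures and $\sigma$. In the setting of Lemma 1, $\|W_0\|=O_P(1)$, because $N^{-1/2}\sum\|g_l\|\le C(\sum p_l)^{1/2}$. We may therefore run the algorithm for every symmetric $W_0$ with entries in $N^{-1}\mathbb Z\cap[-N,N]$. By the last assertion of Theorem 2, the resulting polynomial-size list contains a vector achieving (16). This list is computed from $Y_1,Y_2$ alone, and Theorem 1 applies to it as well.

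## IV. Comparison with scalar weights

The proof of Theorem 1 also gives a bound for arbitrary signatures.

**Proposition 1.** *Let $q$ be any fixed integer and let $U$ be Haar distributed. Suppose that a set $S$ of indices $l\neq1$ satisfies $\sum_Sp_l\to t$ and $\max_Sp_l\le N^{-\delta}$ for some $\delta>0$. Then every list as in Theorem 1 satisfies*

$$\limsup_{N\to\infty}\ \mathbb E\max_j\langle\phi_j,u_1\rangle^2\le(1-t)_+.$$

*Proof.* Let $A_n$ be the sum of $|f(P)|^2$ over rooted paths with $n$ edges and all other vertices in $S$. Insert $l\in S\setminus Q$ directly after the root of a path $Q$. Identity (4) with $m=1$ gives

$$|f(P)|\ge\sqrt{p_l}\,|f(Q)-f(P\setminus1)|.$$

By (3), $\sum p_l|f(P\setminus1)|^2\to0$. Also $\sum_{l\in S\setminus Q}p_l\to t$ uniformly over paths $Q$ of a fixed length. Hence $A_n\ge tA_{n-1}-o(1)$, and $\Omega\ge\Omega^2\sum_{n\le K}t^n-o(1)$ for every $K$. □

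For a rank-one signal with fixed $\theta_1$ and $\sigma$, this bound is $(1-\sigma^2/|\theta_1|^2)_+$. That is the value attained by the scalar weights of [1]. At full rank, scalar weights behave very differently.

**Corollary 2.** *Make the assumptions of Lemma 1, with $U$ Haar distributed.*

*(a) Let $w\in\mathbb R^2$ be a unit vector depending only on the signatures and $\sigma$. The largest squared overlap of $u_1$ with an eigenvector of $w_1Y_1+w_2Y_2$ tends to zero in probability.*

*(b) Let $t<1/2$, and let $v$ be a unit right singular vector of $Y_1+\mathrm iY_2-\theta_1I$ for its smallest singular value. The squared overlap of $u_1$ with the top eigenvector of $\operatorname{Re}(vv^*)$ tends in probability to $(1-2t)/(1-t)$. This is strictly less than (2).*

*Proof.* (a) The fused matrix follows (1) with $q=1$ and signatures $w\cdot\theta_l$. Consider the indices with $N^{-1/4}\le|w\cdot a_l|\le2N^{-1/4}$. For each fixed $w$, their expected number is at least a constant times $N^{3/4}$. Such pairs of strips form a Vapnik–Chervonenkis class, so the fluctuations are $O_P(N^{1/2})$ uniformly in $w$.

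In the fused model, each of these indices has $p_l\asymp\sigma^2N^{-1/2}$, and their total diverges. Choose a subset with total tending to $1$. Now apply Proposition 1 to the list of all $N$ eigenvectors.

(b) Apply Theorem 2 on $\mathbb C^2=\mathbb R^4$, with $\Lambda=0$ and $W(a)=\begin{pmatrix}0&\bar a\\a&0\end{pmatrix}$. Here $\mathcal S[g_l]=0$ and $\mathcal S\mathcal K[I]=2tI$. With $c^T(x,x')=\operatorname{Re}x$, the matrix $(c^T\otimes I)\Pi(c\otimes I)$ equals $\operatorname{Re}(vv^*)$.

The final-run calculation and Step 4 of Theorem 3 give the reciprocal overlap

$$1+\sum_{n\ge1}2^{n-1}t^n=\frac{1-t}{1-2t}.$$

For $n\geq1$, the coefficient of $t^n$ in $(1-3t/2)^{-2/3}$ is at most $(3/2)^{n-1}$. This proves the strict inequality. □

As $t\uparrow1/2$, the overlap obtained with the complex weights $(1,\mathrm i)$ falls to zero, while the optimal overlap is still $4^{-2/3}\approx0.40$.

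## V. Conclusion

We studied two full-rank matrices with common eigenvectors, Gaussian noise, and known eigenvalue pairs sampled from a continuous planar density. An individual eigenvector can be estimated with nonvanishing overlap exactly when $t<2/3$, and the optimal squared overlap is $(1-3t/2)_+^{2/3}$. Linear fusion with matrix weights approaches this value in polynomial time.

Several questions remain. Our results are asymptotic in $N$, and the weights have size $4\cdot6^K$ for accuracy $O(1/K)$, so smaller weights would be needed in practice. With unknown signatures, we obtain a polynomial-size list but no rule for selecting from it. We have not treated the general Haar-invariant noise of [1]. Finally, identity (4) and Theorem 2 hold for any number of matrices, and it is open whether they give matching bounds for general full-rank signals when $q\ge3$.
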